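\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SPi}{\mathcal{C}(\Pi)}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Explore}{\textsf{Explore}}
\newcommand{\Test}{\textsf{Test}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{An efficient algorithm with near-optimal regret at every budget\\ for contextual bandits with knapsacks and concave objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits with $K$ actions, $T$ rounds and a budget $B$ for each of several resources, where the learner competes with an arbitrary policy set $\Pi$. The best known regret bound is $\tilde O\big((1+\OPT/B)\sqrt{KT\ln|\Pi|}\big)$, which is vacuous for budgets below $\sqrt T$. We give a polynomial-time algorithm, with access to $\Pi$ only through an arg max oracle, whose regret is $\tilde O\big(\sqrt{(\OPT/B)\,KT\ln|\Pi|}\big)$. We also prove a lower bound that matches it up to logarithmic factors. In particular, when $\OPT$ is linear in $T$, a budget polylogarithmic in $T$ suffices for learning. The same bound holds when the reward is a vector and the objective is a monotone Lipschitz concave function of its average. The dependence on the numbers of resources and reward coordinates is polylogarithmic. We derive guarantees under knapsack constraints for covering quotas, non-monotone objectives and Nash welfare.
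\end{abstract}

\section{Introduction}

In a \emph{contextual bandit} problem, an agent repeatedly sees a context, picks an action, and learns the outcome of that action alone. In many applications the outcome includes a charge against a limited supply, such as inventory, an advertiser's money, or a quota of tolerated failures. Exploration draws on the same supply. Two basic questions are how large the supply must be for learning to be possible, and how much reward is lost when it is scarce.

Without contexts, these questions were answered by \citet{BKS}. Their Bandits with Knapsacks problem has minimax regret $\tilde\Theta(\sqrt{K\,\OPT}+\OPT\sqrt{K/B})$, capped at $\OPT$, where $\OPT$ is the total reward of the benchmark. \citet{AD} extended the model to concave objectives.

For contexts and an arbitrary policy set $\Pi$, \citet{BLS} gave an inefficient algorithm. Building on \citet{Dudik} and \citet{Agarwal}, \citet{ADL} then gave an oracle-efficient one with regret
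\begin{equation}\label{eq:old}
\tilde O\Big(\big(1+\tfrac{\OPT}{B}\big)\sqrt{KT\ln|\Pi|}\Big).
\end{equation}
They also treated Lipschitz concave objectives without knapsacks, and noted that constraints can be added if a good estimate of the optimum is supplied. The bound \eqref{eq:old} is usually described as optimal (e.g., by \citealp{SSF}). It needs $B\gg\sqrt{KT}$, and \citet{BLS} showed that learning is impossible when $\OPT\le B\le\sqrt{KT}/2$. Later work on general classes has mostly assumed realizability and used regression oracles \citep{Han,SSF,Chzhen}. Those bounds are again linear in $\OPT/B$ or in a related dual quantity.

\paragraph{Main Contributions.}
We show that the right factor in \eqref{eq:old} is $\sqrt{\OPT/B}$, and that an oracle-efficient algorithm attains it. The algorithm knows neither $\OPT$ nor the distribution of contexts. Up to logarithmic factors, the threshold for learning is therefore
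\[
B\cdot\OPT\;\approx\;KT\ln|\Pi| .
\]
For example, let $\OPT=\Theta(T)$. At $B=\sqrt T$ the bound \eqref{eq:old} is trivial, while ours scales as $T^{3/4}$. Ours remains sublinear down to $B=\tilde\Theta(K\ln|\Pi|)$. No algorithm that only mixes policies of $\Pi$ with uniform exploration can do this (Proposition~\ref{prop:proper}), so the improvement cannot come from a better analysis of the earlier algorithms.

Our algorithm also handles knapsacks and a concave objective together, at the same rate and with no estimate of the optimum. Its main component is an exploration procedure whose error in each outcome coordinate scales with the size of that coordinate, for all coordinates at once.

There are two costs. Our logarithmic factors are larger, so \eqref{eq:old} remains better when $\OPT$ is close to $B$. Our number of oracle calls is polynomial, but larger than that of \citet{ADL}.

Several ingredients have precedents in work on first-order regret for a single scalar outcome. Uniform exploration pays for itself in the small-reward bound of \citet{Auer}. Small-loss bounds suppress actions of low probability \citep{Allenberg,ABL}, and \citet{Zhang} does so by subtracting an offset, as we will. The closest work is that of \citet{Marinov}, who obtains an oracle-efficient small-loss bound from a potential weighted by the unknown losses. That result concerns one fixed i.i.d.\ loss, whereas here the coordinates that matter must themselves be learned. For this we reweight violated constraints in the manner of \citet{Clarkson}, at all time scales simultaneously.

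\paragraph{Organization.}
Section~\ref{sec:prelim} gives the model and the main theorems. Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:ext} treats further objectives. The appendices contain the remaining proofs.

\section{Preliminaries and Main Results}\label{sec:prelim}

\paragraph{The problem.}
There is a context space $X$, a set $A$ of $K\ge2$ actions, $k\ge1$ reward coordinates and $d\ge1$ resources. Put $D=k+d$. In round $t\le T$, a context $x_t$ and outcomes $o_t(a)=(r_t(a),v_t(a))\in[0,1]^k\times[0,1]^d$, $a\in A$, are drawn i.i.d.\ from an unknown distribution. The learner sees $x_t$, chooses $a_t$, and observes $o_t(a_t)$. A known \emph{no-op} action always has outcome $0$. Each resource has budget $B$, and without loss of generality $B\le T$. Once a budget is exceeded, all later rounds are no-ops.

The learner's payoff is $Tf(\bar r)$, where $\bar r=\frac1T\sum_t r_t(a_t)$. The known function $f:[0,1]^k\to[0,1]$ is concave, nondecreasing and $1$-Lipschitz in the sup norm, with $f(0)=0$. Hence, for $y,z\in[0,1]^k$, $c\in[0,1]$ and $\epsilon\ge0$,
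\begin{equation}\label{eq:f}
y\ge cz-\epsilon\ones\quad\Longrightarrow\quad f(y)\ge cf(z)-\epsilon .
\end{equation}
\emph{Contextual Bandits with Knapsacks} (CBwK) is the case $k=1$, $f(y)=y$.

\paragraph{Policy Set.}
We are given a finite set $\Pi\subseteq A^X$ that includes the policy which always plays no-op. Let $\SPi$ be the set of distributions over $\Pi$. A \emph{rule} is any function $p(a|x)\ge0$ with $\sum_ap(a|x)\le1$. To play it, we choose $a$ with probability $p(a|x)$ and give the remaining probability to no-op. Each $P\in\SPi$ is a rule, with $P(a|x)=\Pr_{\pi\sim P}[\pi(x)=a]$. Define
\[
\mu_j(p)=\Ex\sum_a p(a|x)\,o_j(a),\qquad \sigma_j=\Ex\sum_a o_j(a)\le K .
\]
We write $R(p)$ and $V(p)$ for the reward part and the resource part of $\mu(p)$.

\paragraph{Benchmark and Regret.}
A mixture $P\in\SPi$ is \emph{feasible} if $TV(P)\le B\ones$. Let $P^*$ maximize $f(R(P))$ over feasible $P$, and set
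\[
\OPT=Tf(R(P^*)),\qquad \mathrm{regret}(T)=\OPT-Tf(\bar r).
\]
For CBwK these are the definitions of \citet{ADL}.

\paragraph{AMO.}
The \emph{arg max oracle} takes contexts $x_s$ and vectors $c_s\in[0,1]^A$, and returns a policy maximizing $\sum_sc_s(\pi(x_s))$. By rescaling, it accepts arbitrary real $c_s$. We also assume that linear functions can be maximized over the sets $\{z:f(z)\ge u\}$. This convex program involves only $f$, and is trivial for CBwK.

\paragraph{Main Results.}
Fix $\delta\in(0,1)$, and let
\[
L=\ln(16DT^2|\Pi|/\delta),\qquad \ell=\lceil\log_2(8DT)\rceil .
\]

\begin{theorem}\label{thm:main}
There is an algorithm that runs in polynomial time, makes $\mathrm{poly}(T,D)$ calls to AMO, and with probability at least $1-\delta$ stays within every budget and has
\[
\mathrm{regret}(T)=O\Big(\ell^{10}\sqrt{\tfrac{\OPT}{B}\,KTL}\Big).
\]
\end{theorem}

We have not tried to optimize the power of $\ell$. The rest of the bound is tight up to logarithms, already for CBwK with one resource.

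\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0\le B\le T$, $0<W\le T/2$, $KT\ge C_0\max\{B,W\}$ and $N\ge KT$. There is a policy set of size at most $N$ such that every algorithm, on some CBwK instance with $d=1$ and $\OPT=W$, has expected regret at least
\[
c_0\min\Big\{\OPT,\ \sqrt{\tfrac{\OPT}{B}\,KT\,\tfrac{\ln N}{\ln(KT)}}\Big\}.
\]
\end{theorem}

If $B<9L$ or $f(\ones)=0$, then always playing no-op satisfies Theorem~\ref{thm:main}. We exclude these cases from now on, and work with the reduced per-round budget
\[
\beta=\big(B-2\sqrt{BL}\big)/T\ \ge\ B/(3T).
\]

\section{Algorithm}\label{sec:alg}

We first explain informally where the rate comes from. Suppose that every action is played with probability at least $\gamma$ for $n$ rounds. With well-chosen exploration, we can hope for a cumulative error of about $L/\gamma+\gamma n\sigma_j$ in coordinate $j$. The second term is exactly the change in coordinate $j$ caused by shifting every action probability by $\gamma$. Shifting up therefore cancels it for the rewards, and shifting down cancels it for the resources. A unit of resource is worth at most $Z=\OPT/B$ units of reward. The better shift thus leaves regret about $(1+Z)L/\gamma+\min\{1,Z\}K\gamma n$, which is of order $\sqrt{ZKnL}$ for the best $\gamma$.

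The main difficulty is to obtain such errors from an oracle. The variance that matters for coordinate $j$ is weighted by the unknown outcome $o_j$, and different coordinates call for different exploration. The procedure \Explore\ deals with this. The procedure \Test\ adds the shift, and the main algorithm searches for the optimal value.

\subsection{Exploring for all coordinates at once}

\Explore\ takes a nonempty compact convex target $S\subseteq[0,1]^k$, and powers of two $n$ and $\gamma$ with $1/\gamma\le n\le T$ and $K\gamma\le1/(2\ell^2)$. A \emph{candidate} is a pair $(P,z)\in\SPi\times S$. Its \emph{deficit} in coordinate $j$ is
\[
e_j(P,z)=z_j-\mu_j(P)\ \text{ for a reward},\qquad e_j(P,z)=\mu_j(P)-\beta\ \text{ for a resource}.
\]
A candidate is \emph{good} if none of its deficits is positive.

The procedure plays two kinds of rounds. A \emph{probe} is a round with a uniformly random action. A \emph{batch} is a run of $m$ rounds with a fixed rule $p\ge\gamma$. From the records $(x,a,o)$ of a batch, and a function $w$ of the outcome, we form
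\[
\hat\mu_j(P)=\frac1m\sum\frac{o_jP(a|x)}{p(a|x)},\qquad
\hat Y_j(P)=\frac1m\sum\frac{o_jP(a|x)}{p(a|x)^2},\qquad
\hat Y_w(P)=\frac1m\sum\frac{w(o)P(a|x)}{p(a|x)^2}.
\]
Let $\hat e_j$ be $e_j$ with $\hat\mu_j$ in place of $\mu_j$.

The procedure has an internal clock with \emph{ticks} $t=1,\dots,n$. Ticks count steps of computation, not rounds. Put $\xi=1/n^2$. The set $\cV_t$ consists of the candidates that satisfy the linear inequalities
\begin{equation}\label{eq:version}
\hat e_j(P,z)\le2\gamma\hat Y_j(P)+\frac{5L}{\gamma m}+(n-t)\xi
\end{equation}
for every $j$ and every batch recorded before tick $t$. These sets are convex and decreasing in $t$. Policies are accessed only through the following problem.

\begin{center}
\fbox{\begin{minipage}{5.4in}
\begin{center}\textbf{Optimization Problem (OP)}\end{center}
Given a tick $t$ and a concave function $\hat F$ on $\SPi$, find a candidate $(U,z)$ that violates each inequality defining $\cV_t$ by at most $\xi$, and satisfies
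\[
\hat F\big(\tfrac23U+\tfrac13P\big)\le\hat F(U)+\xi\qquad\text{for all }(P,z')\in\cV_t .
\]
Reporting failure is allowed only if $\cV_t$ is empty.
\end{minipage}}
\end{center}

We call a solution a \emph{query}. Because the slack in \eqref{eq:version} shrinks by $\xi$ per tick, a query made at tick $t$ belongs to $\cV_{t'}$ for all $t'<t$.

There is one \emph{thread} for each $m\in\{1/\gamma,2/\gamma,4/\gamma,\dots,n\}$, so there are at most $\ell$ threads. Thread $m$ divides the ticks into \emph{cycles} of length $m$. Let $J=\log_2(1/\gamma)<\ell$. A cycle consists of \emph{phases} $i=1,\dots,J$ of $2^{-i}m$ ticks each, followed by $\gamma m$ idle ticks. Short cycles react quickly to a poorly explored coordinate, and long cycles estimate accurately. Algorithm~\ref{alg:explore} gives the details.

\begin{algorithm}[ht]
\caption{$\Explore(S,n,\gamma)$}\label{alg:explore}
Make $K\gamma n$ probes. Let $Z_j$ be their total outcome in coordinate $j$, and set $s_j=1+2\gamma Z_j/L$. Give each thread its own weights $\omega_1=\dots=\omega_D=1$. At each tick, all threads perform whichever of Steps 1--3 apply, and then whichever of Steps 4--5 apply. For thread $m$ the steps are:
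\begin{enumerate}
\item \emph{Start of a cycle.} Let $\theta=\omega/\|\omega\|_1$. If $m<n$, set $w(o)=\min\{1,\frac nm\sum_j\theta_jo_j/s_j\}$. If $m=n$, set $w\equiv1$.
\item \emph{Start of phase $i$.} Let $q=\gamma+\frac1m\sum U$, summing over this thread's queries so far in the cycle. Make $K\gamma m$ new probes $(x,a,o)$, and set
\[
\hat F(P)=\frac1{\gamma m}\sum w(o)\ln\Big(1+\frac{2^{-i}P(a|x)}{q(a|x)}\Big).
\]
\item \emph{Each tick of a phase.} Solve (OP) to obtain a query. On failure, \emph{abort} the whole procedure.
\item \emph{End of a cycle other than the first.} Say that a query $(U,z)$ \emph{neglects} $j$ if $\hat Y_j(U)>2s_j\hat Y_w(U)$, computed with the batch and the function $w$ of this thread's previous cycle. Let $g_j$ be the number of queries made by all threads during the current cycle that neglect $j$, divided by $\ell m$. Multiply $\omega_j$ by $1+g_j$.
\item \emph{End of any cycle.} Let $Q=\frac1m\sum U$, summing over this thread's $(1-\gamma)m$ queries in the cycle. Play a batch of $m$ rounds with $p=(1-K\gamma)Q+\gamma$. If $m<n$, record it for use in \eqref{eq:version}.
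\end{enumerate}
Return the rule $Q$ of thread $n$.
\end{algorithm}

\subsection{Shifting the action probabilities}

Let $C$ be the absolute integer constant of Lemma~\ref{lem:explore} below. Put $H=C\ell^5$ and $\Lambda=10C\ell^3H$. The procedure $\Test(u,\eta)$ takes a value $u\in(0,f(\ones)]$ and an accuracy $\eta\in(0,1]$. It sets $S=\{z:f(z)\ge u\}$. It then takes the largest power of two $\gamma$, and after that the smallest power of two $n$, such that
\begin{equation}\label{eq:params}
K\gamma\le\frac{\eta\max\{u,\beta\}}{\Lambda},\qquad \frac L\gamma\le\frac{\eta\min\{u,\beta\}\,n}{2\Lambda}.
\end{equation}
This choice satisfies $n\ge1/\gamma$ and
\begin{equation}\label{eq:n}
\frac1{\eta u}\le n\le\frac{8\Lambda^2KL}{\eta^2u\beta}.
\end{equation}

\paragraph{Case $u\le\beta$: shift up.}
Run $\Explore(S,n,\gamma)$. Whether or not it aborts, make $HK\gamma n$ further probes.

\paragraph{Case $u>\beta$: shift down.}
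Probability can be subtracted only where there is some to subtract, so we gradually discard context--action pairs. A \emph{mask} is a function $\chi:X\times A\to\{0,1\}$. Running \Explore\ under $\chi$ means that no-op is executed whenever it asks for an action $a$ with $\chi(x,a)=0$. The procedure then faces an ordinary i.i.d.\ instance with outcomes $\chi(x,a)o(a)$.

Let $n_0$ be the smallest power of two that is at least $L/(K\gamma^2)$. Maximality of $\gamma$ and \eqref{eq:params} give $L/(\gamma n)\le K\gamma$, so $1/\gamma\le n_0\le n$. Start with $\chi_0\equiv1$. For $n_i=2^in_0$ running from $n_0$ to $n$, \emph{stage} $i$ is as follows.
\begin{enumerate}
\item Run $\Explore(S,n_i,\gamma)$ under $\chi_i$. If it aborts, stop. Otherwise let $Q_i$ be its output.
\item Set $\chi_{i+1}=\chi_i\cdot\mathbb I\{Q_i\ge4H\gamma\}$, and play the rule $\chi_{i+1}\cdot(Q_i-4H\gamma)$ for $n_i$ rounds.
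\end{enumerate}

In both cases, the test \emph{rejects} if a call to \Explore\ aborts, and \emph{accepts} otherwise. Algorithm~\ref{alg:main} uses these tests in a bisection search.

\begin{algorithm}[ht]
\caption{Main algorithm}\label{alg:main}
Set $\lo=0$ and $\hi=f(\ones)$, and let the \emph{incumbent} rule be no-op. Repeat:
\begin{enumerate}
\item Set $u=(\lo+\hi)/2$ and $\eta=(\hi-\lo)/(8u)\le1/4$, and compute $n$ from \eqref{eq:params}.
\item If fewer than $5\ell n$ rounds remain, play the incumbent in all of them and stop.
\item Run $\Test(u,\eta)$, and then play no-op for $\lceil\eta n\rceil$ rounds.
\item If the test rejected, set $\hi=(1+\eta)u$. Otherwise set $\lo=(1-3\eta)u$ and make $\bar p/(1+\eta)$ the incumbent, where $\bar p$ is the average of the rules executed in the rounds of the test.
\end{enumerate}
\end{algorithm}

\subsection{Computational complexity}

\begin{lemma}\label{lem:op}
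Each instance of (OP) can be solved in polynomial time with $\mathrm{poly}(T,D)$ calls to AMO.
\end{lemma}

The proof is in Appendix~\ref{app:op}. The algorithm solves polynomially many such instances. Every rule and mask is built from the policies that the oracle returns, so it can be evaluated at a new context in polynomial time. This proves the computational part of Theorem~\ref{thm:main}.

\section{Regret Analysis}\label{sec:analysis}

We analyze the process in which budgets are not enforced, and show at the end that none is exceeded. Appendix~\ref{app:explore} defines an event $\cE$, of probability at least $1-\delta/2$, on which all estimates are accurate. Let $p_t$ be the rule executed in round $t$.

To keep track of reward vectors, define
\[
S[\tau]=\{y\in\mathbb R^k:\ y\ge\max\{\tau,0\}\,z\ \text{ for some }z\in S\}.
\]
This set is closed upwards, and it grows as $\tau$ decreases. Since $S$ is convex, $S[\tau]+S[\tau']\subseteq S[\tau+\tau']$. In the next lemma, $E$ denotes the vector with entries $E_j=H(L/\gamma+\gamma n\sigma_j)$, restricted to rewards or to resources as appropriate.

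\begin{lemma}\label{lem:explore}
A call $\Explore(S,n,\gamma)$ plays $\tau\le2\ell n$ rounds. For a large enough absolute constant $C$, the following hold on $\cE$.
\begin{enumerate}
\item[(a)] $\sum_tV(p_t)\le\tau\beta\ones+E$ and $\sum_tR(p_t)+E\in S[\tau-HK\gamma n]$.
\item[(b)] If the call does not abort, then $\tau\ge n$, $\ nV(Q)\le n\beta\ones+E$ and $nR(Q)+E\in S[(1-\gamma)n]$.
\item[(c)] If $(P,z)$ is a good candidate, then the call does not abort, and
\[
\Ex\sum_a\frac{P(a|x)}{Q(a|x)+\gamma}\le C\ell^2\Big(K+\frac L{\gamma^2n}\Big).
\]
\end{enumerate}
\end{lemma}

The complete proof is in Appendix~\ref{app:explore}. Its main point is that, up to logarithms, thread $m$ keeps the deficit in coordinate $j$ below $s_jL/(\gamma m)$ for all but about $m$ queries. Each time scale then contributes about $s_jL/\gamma$ to the total deficit. The next lemma shows that the shift removes the terms involving $\sigma_j$ where they would be too costly.

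\begin{lemma}\label{lem:test}
A call $\Test(u,\eta)$ with $n\le T$ plays $\tau\le(5\ell-1)n$ rounds, and $\tau\ge n$ if it accepts. Let $\bar p$ be the average of its rules. On $\cE$:
\begin{enumerate}
\item[(a)] $\tau V(\bar p)\le(\tau+\eta n)\beta\ones$ and $\tau f(R(\bar p))\ge u(\tau-2\eta n)$.
\item[(b)] If some $P\in\SPi$ has $V(P)\le\beta\ones$ and $f(R(P))\ge(1+\eta)u$, then the test accepts.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $\tau\le2(2\ell+1)n\le(5\ell-1)n$, as $\ell\ge4$. The lower bound on $\tau$ comes from Lemma~\ref{lem:explore}(b). For the second claim of (a), it suffices to prove
\begin{equation}\label{eq:cone}
\tau R(\bar p)+\eta un\ones\in S[\tau-\eta n].
\end{equation}
Indeed, the claim is trivial if $\tau\le2\eta n$. Otherwise it follows from \eqref{eq:f} with $c=1-\eta n/\tau$ and $\epsilon=\eta un/\tau$.

\emph{Case $u\le\beta$.} The extra probes add exactly $H\gamma n\sigma_j$ to $\sum_t\mu_j(p_t)$. By Lemma~\ref{lem:explore}(a),
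\[
\tau R(\bar p)+(HL/\gamma)\ones\in S[\tau-2HK\gamma n],\qquad \tau V(\bar p)\le(\tau\beta+HL/\gamma+2HK\gamma n)\ones .
\]
Together with \eqref{eq:params}, these give \eqref{eq:cone} and (a). Part (b) holds because $(P,R(P))$ is good.

\emph{Case $u>\beta$.} Let $\sigma^i_j=\Ex\sum_a\chi_i(x,a)o_j(a)$ and $E^i_j=H(L/\gamma+\gamma n_i\sigma_j^i)$. The rule $p$ in the second step of stage $i$ satisfies
\begin{equation}\label{eq:sandwich}
\chi_iQ_i-4H\gamma\ \le\ p\ \le\ \chi_iQ_i-4H\gamma\chi_{i+1}.
\end{equation}
Fix a resource $j$. By Lemma~\ref{lem:explore}(a,b) and the upper bound in \eqref{eq:sandwich}, the sum of $\mu_j(p_t)-\beta$ over a completed stage is at most
\[
2E^i_j-4H\gamma n_i\sigma_j^{i+1}=2HL/\gamma+2H\gamma\big(n_i\sigma_j^i-n_{i+1}\sigma_j^{i+1}\big).
\]
An aborted stage obeys the same bound without the last term. There are at most $\ell$ stages, so the total telescopes to at most
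\[
2\ell HL/\gamma+2HK\gamma n_0\le(2\ell+4)HL/\gamma\le\eta\beta n .
\]

For the rewards, $L/\gamma\le K\gamma n_0$ gives $E^i_j\le2HK\gamma n_i$. By Lemma~\ref{lem:explore}(a,b) and the lower bound in \eqref{eq:sandwich}, a stage with $\tau_i$ rounds satisfies
\[
\textstyle\sum_tR(p_t)+8HK\gamma n_i\ones\in S[\tau_i-2HK\gamma n_i].
\]
Add these relations. Since $\sum_in_i\le2n$ and $16HK\gamma\le\eta u\le\eta$, we obtain \eqref{eq:cone}.

For (b), let $z=(R(P)-\eta u\ones)^+$, which lies in $S$ by \eqref{eq:f}. We show by induction that $(P,z)$ is good under every mask that is used. Masks never increase consumption. If $(P,z)$ is good in stage $i$, then by Lemma~\ref{lem:explore}(c) the stage does not abort. Moreover, passing to $\chi_{i+1}$ lowers each reward coordinate of $P$ by at most
\[
\Ex\sum_aP(a|x)\,\mathbb I\{Q_i(a|x)<4H\gamma\}\le5H\gamma\cdot2C\ell^2K\le\eta u/\ell .
\]
The total loss over all stages is at most $\eta u$, which completes the induction.
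\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P^\circ$ follow $P^*$ with probability $T\beta/B$ and the no-op policy otherwise. Put $\nu=f(R(P^\circ))$. Then $V(P^\circ)\le\beta\ones$ and
\begin{equation}\label{eq:nu}
\OPT\ \ge\ T\nu\ \ge\ \OPT-2\,\OPT\sqrt{L/B}.
\end{equation}

Assume $\cE$. Algorithm~\ref{alg:main} maintains two invariants. First, $\nu\le\hi$, by Lemma~\ref{lem:test}(b). Second, the incumbent $p$ has $V(p)\le\beta\ones$ and $f(R(p))\ge\lo$. This follows from Lemma~\ref{lem:test}(a), because an accepting test has $\tau\ge n$, and $(1-2\eta)/(1+\eta)\ge1-3\eta$.

Each test multiplies $\hi-\lo$ by $5/8$ or $7/8$. By \eqref{eq:n}, a test is run only if $8/(\hi-\lo)\le n\le T$. Hence there are $O(\ell)$ tests.

In every iteration $\hi=(1+4\eta)u$ and $\lo=(1-4\eta)u$. It follows that $u\ge\nu/2$, $u\ge(1-4\eta)\nu$ and $\lo\ge(1-8\eta)\nu$. Compare each part of the run with earning $\nu$ per round. A test and the no-ops after it fall short by
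\[
\nu(\tau+\lceil\eta n\rceil)-\tau f(R(\bar p))\ \le\ \nu(\tau+2\eta n)-(1-4\eta)\nu(\tau-2\eta n)^+\ \le\ 4\nu\eta\cdot5\ell n,
\]
and here $5\ell n\le T$. The final run of the incumbent falls short by at most $8\nu\eta\min\{T,5\ell n\}$. By \eqref{eq:n} and $u\ge\nu/2$, each of these shortfalls is at most
\[
8\nu\eta\sqrt{5\ell nT}=O\Big(\Lambda\sqrt{\ell KTL\,\nu/\beta}\Big).
\]
We have $\nu/\beta\le3\,\OPT/B$ and $\Lambda=O(\ell^8)$. Let $y=\frac1T\sum_{t\le T}R(p_t)$. Concavity of $f$ now gives
\begin{equation}\label{eq:expected}
Tf(y)\ge T\nu-O\Big(\ell^{10}\sqrt{KTL\,\OPT/B}\Big).
\end{equation}
The no-ops after each test repay its excess consumption, so also $\sum_{t\le T}V(p_t)\le T\beta\ones$.

It remains to pass to realized outcomes. We apply \eqref{eq:mult} of Appendix~\ref{app:conc} with $\zeta=L$ to each coordinate, at a total failure probability of $2De^{-L}\le\delta/2$. For a resource take $\kappa=\sqrt{L/B}$. Its realized consumption is then at most $T\beta+2\sqrt{BL}=B$.

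If $\OPT\le L$, the regret is at most $\sqrt{L\,\OPT}$. Otherwise take $\kappa=\sqrt{L/\OPT}$ for the rewards. Then $\bar r\ge(1-\kappa)y-\frac L{\kappa T}\ones$, and by \eqref{eq:f} this adds at most $2\sqrt{L\,\OPT}$ to the regret bound given by \eqref{eq:nu} and \eqref{eq:expected}. Finally, $B\le T$ and $\OPT\le T$ imply that both $\sqrt{L\,\OPT}$ and $\OPT\sqrt{L/B}$ are at most $\sqrt{TL\,\OPT/B}$.
\end{proof}

\section{Further concave objectives}\label{sec:ext}

Each result below follows from Theorem~\ref{thm:main} by a choice of $f$. Thus each holds with probability $1-\delta$, respects all budgets, and is oracle-efficient. We use the fact that the guaranteed payoff, which has the form $(\OPT-c\sqrt{\OPT})^+$, is nondecreasing in $\OPT$.

\begin{corollary}[Covering quotas]
Let $G_1,\dots,G_k\ge G>0$ be given. Suppose that some feasible $P$ has $TR_j(P)\ge G_j$ for all $j$. Then the learner can collect at least $\big(1-O(\ell^{10}\sqrt{KTL/(BG)})\big)G_j$ in every coordinate $j$.
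\end{corollary}

\begin{proof}
Take $f(y)=\min_jy_jG/G_j$, for which $\OPT\ge G$.
\end{proof}

\begin{corollary}[Non-monotone objectives]
Let $h:[0,1]^k\to\mathbb R$ be concave and $1$-Lipschitz in the sup norm. The learner can ensure that $h(\bar r)\ge h(R(P))-O(\ell^{10}\sqrt{KL/B})$ for every feasible $P$.
\end{corollary}

\begin{proof}
Replace the reward of every action, including no-op, by $(r,\ones-r)$. Add a new action that is executed as no-op but recorded with outcome $0$, and add the policy that always plays it. Define
\[
g(y,y')=\max_{z\in[0,1]^k}\Big[h(z)-\big\|\big((z-y)^+,(\ones-z-y')^+\big)\big\|_\infty\Big].
\]
As a partial maximum of a jointly concave function, $g$ is concave. It is also nondecreasing and $1$-Lipschitz, and $g(y,\ones-y)=h(y)$. Apply Theorem~\ref{thm:main} to $f=g-g(0,0)$, using $\OPT\le T$. The recorded average $(\bar r,\bar r')$ satisfies $\bar r'\le\ones-\bar r$, so $h(\bar r)\ge g(\bar r,\bar r')$.
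\end{proof}

At $B=T$ this is, up to logarithms, the rate that \citet{ADL} obtain without knapsacks. The last corollary makes no Lipschitz assumption. It covers the Nash welfare $h(y)=(\prod_jy_j)^{1/k}$, for which $\lambda$ bounds the ratio of the geometric mean to the smallest coordinate.

\begin{corollary}[Non-Lipschitz objectives]
Let $h:[0,1]^k\to[0,\infty)$ be concave and nondecreasing, and let $\lambda>0$ be given. For every feasible $P$ with $h(R(P))\le\lambda\min_jR_j(P)$, the learner can ensure that
\[
h(\bar r)\ge h(R(P))-O\Big(\ell^{10}\sqrt{\lambda\,h(R(P))\,KL/B}\Big).
\]
\end{corollary}

\begin{proof}
Take $f(y)=\min\{h(y)/\lambda,\ \min_jy_j\}$. Only the Lipschitz property needs checking. Let $\|y-y'\|_\infty\le\epsilon$ and $s=\min_jy_j$. If $f(y)=s$, then $f(y')\le s+\epsilon$. Otherwise $h(y)<\lambda s$, so $s>0$ and $y\ge\frac s{s+\epsilon}y'$. Hence $h(y')\le(1+\epsilon/s)h(y)\le h(y)+\lambda\epsilon$.
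\end{proof}

\appendix
\begin{center}\large\bf Appendix\end{center}

\section{Concentration Inequalities}\label{app:conc}

\begin{lemma}[Freedman's inequality; \citealp{Beyg}]\label{lem:freedman}
Let $X_1,\dots,X_n$ be martingale differences with $|X_t|\le b$, and fix $\lambda\in(0,1/b]$ and $\zeta>0$. With probability at least $1-e^{-\zeta}$,
$\sum_tX_t\le\lambda\sum_t\Ex[X_t^2\mid\text{past}]+\zeta/\lambda$.
\end{lemma}

Now let $X_t\in[0,b]$ be adapted, let $M=\sum_t\Ex[X_t\mid\text{past}]$, and fix $\kappa\in(0,1]$. The conditional variances sum to at most $bM$. Taking $\lambda=\kappa/b$, we get with probability at least $1-2e^{-\zeta}$ that
\begin{equation}\label{eq:mult}
\Big|\sum_tX_t-M\Big|\le\kappa M+b\zeta/\kappa .
\end{equation}

For a weight function $w$ with values in $[0,1]$, write $\langle g\rangle=\Ex\sum_aw(o(a))g(x,a)$. Given $K\gamma m$ probes, $\langle g\rangle_{\rm emp}=\frac1{\gamma m}\sum w(o)g(x,a)$ is an unbiased estimate of $\langle g\rangle$. The important feature of the next lemma is that its additive error is proportional to $\alpha$.

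\begin{lemma}\label{lem:log}
Fix $w$, a function $q\ge\gamma$, and $\alpha,\kappa\in(0,1]$ before the probes are made. With probability at least $1-4|\Pi|e^{-L}/\gamma$, every function $g=\ln(1+\alpha P/q)$ with $P\in\SPi$ satisfies
\[
|\langle g\rangle_{\rm emp}-\langle g\rangle|\le\kappa\langle g\rangle+\frac{2\alpha L}{\kappa\gamma^2m}.
\]
\end{lemma}

\begin{proof}
For $N\ge1$ and a list of $i\ge1$ policies, let
\[
\phi(x,a)=(1+q(a|x))^{-N}\,\mathbb I\{\text{some listed policy chooses $a$ at $x$}\}.
\]
Apply \eqref{eq:mult} with $b=(1+\gamma)^{-N}$ and $\zeta=i(L+\gamma N)$. This gives
\begin{equation}\label{eq:list}
|\langle\phi\rangle_{\rm emp}-\langle\phi\rangle|\le\kappa\langle\phi\rangle+\frac{i\,(L+\gamma N)}{(1+\gamma)^N\kappa\gamma m}
\end{equation}
for all $N$ and all lists, except with probability $\sum_{N,i\ge1}2|\Pi|^ie^{-i(L+\gamma N)}\le4|\Pi|e^{-L}/\gamma$. The inequality is trivially true for the empty list.

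Given $P$, form a random list in $N$ independent trials, each of which appends a draw from $P$ with probability $\alpha$. The mean of $i$ is $\alpha N$, and the mean of $\phi$ is $(1+q)^{-N}(1-(1-\alpha P)^N)$. The power series of the logarithm shows that
\[
\ln\Big(1+\frac{\alpha P}q\Big)=\sum_{N\ge1}\frac{1-(1-\alpha P)^N}{N(1+q)^N}.
\]
So we average \eqref{eq:list} over the list, divide by $N$, and sum over $N$. The lemma follows, because $\sum_{N\ge1}(L+\gamma N)(1+\gamma)^{-N}=(L+1+\gamma)/\gamma\le2L/\gamma$.
\end{proof}

\section{Solving (OP) (Proof of Lemma~\ref{lem:op})}\label{app:op}

Let $\mathrm{pen}(P,z)$ be the sum of the squared violations of the inequalities \eqref{eq:version}. Note that $0\le\hat F\le K\ell$. Consider the concave function
\[
\Psi(P,z)=\hat F(P)-(K\ell+1)\,\xi^{-2}\,\mathrm{pen}(P,z).
\]
It depends only on $z$ and on the values $P(a|x)$ at the at most $T$ recorded rounds, all of which lie in $[0,1]$. Whenever \Explore\ is called we have $K,L,1/\gamma\le T$, and there are at most $DT$ inequalities. So in these variables $\nabla\Psi$ is $\mathrm{poly}(T,D)$-Lipschitz.

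After $i$ steps, the Frank--Wolfe method has error at most $2\,\mathrm{Lip}(\nabla\Psi)\,\mathrm{diam}^2/(i+2)$ \citep{Jaggi}. Each step maximizes a linear function over $\SPi\times S$, which takes one AMO call and one linear optimization over $S$. Hence $\mathrm{poly}(T,D)$ steps give a candidate $(U,z)$ with $\Psi(U,z)\ge\max\Psi-\xi$. We report failure if it violates some inequality by more than $\xi$, and return it otherwise.

Suppose that $(P,z')\in\cV_t$. Then $\max\Psi\ge0$, so $\mathrm{pen}(U,z)\le\xi^2$ and failure is not reported. By convexity, the penalty of $\frac23(U,z)+\frac13(P,z')$ is at most that of $(U,z)$. Comparing the values of $\Psi$ at these two points gives $\hat F(\frac23U+\frac13P)\le\hat F(U)+\xi$. \qed

\section{Analysis of \Explore\ (Proof of Lemma~\ref{lem:explore})}\label{app:explore}

\subsection{Technical Lemmas}

Let $\cE$ be the event that the following statements hold in every call to \Explore, for the possibly masked instance that the call faces.
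\begin{enumerate}
\item The initial probes satisfy \eqref{eq:mult} in every coordinate, with $\kappa=1/2$ and $\zeta=L$. Since $\Ex Z_j=\gamma n\sigma_j$ and $\gamma\le1/4$, this implies
\begin{equation}\label{eq:s}
\max\{1,\gamma^2n\sigma_j/L\}\le s_j\le2+3\gamma^2n\sigma_j/L .
\end{equation}
\item The probes of every phase $i$ satisfy the conclusion of Lemma~\ref{lem:log}, with $\alpha=2^{-i}$ and $\kappa=1/(9\ell)$.
\item For every recorded batch, all $j$ and all $P\in\SPi$,
\begin{equation}\label{eq:batch}
|\hat\mu_j-\mu_j|\le\gamma Y_j+\frac L{\gamma m},\qquad Y_j\le2\hat Y_j+\frac{4L}{\gamma^2m},\qquad \hat Y_w\le2Y_w+\frac L{\gamma^2m},
\end{equation}
where $Y_j(P)=\Ex\sum_ao_j(a)P(a|x)/p(a|x)$ and $Y_w(P)=\langle P/p\rangle$.
\end{enumerate}

The estimates in \eqref{eq:batch} are unbiased. The probability that $p$ leaves to no-op has no effect on them, since no-op has outcome $0$ and $w(0)=0$ for $m<n$. For a single policy, the first inequality is Lemma~\ref{lem:freedman} with $\lambda=\gamma$, applied to both signs. The other two are \eqref{eq:mult} with $b=\gamma^{-2}$, and with $\kappa=1/2$ and $\kappa=1$ respectively. All three use $\zeta=L$, and they extend to $\SPi$ by linearity.

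Given the past, each set of probes or batch thus violates its condition with probability at most $6DT|\Pi|e^{-L}$. There are at most $T$ of them in the whole run. Therefore $\Pr(\cE)\ge1-\delta/2$. We assume $\cE$ for the rest of this appendix.

By \eqref{eq:batch}, $|\hat e_j-e_j|\le2\gamma\hat Y_j+5L/(\gamma m)$. This has two consequences. First, a good candidate lies in every $\cV_t$. Second, every query $(U,z)$ made after a recorded batch satisfies
\begin{equation}\label{eq:deficit}
e_j(U,z)\le4\gamma\hat Y_j(U)+11L/(\gamma m).
\end{equation}

\begin{lemma}\label{lem:cover}
Consider a cycle of thread $m$ that ends at tick $t$, with weight function $w$ and rule $Q$. Every $(P,z)\in\cV_t$ satisfies
\[
\Big\langle\frac P{Q+\gamma}\Big\rangle=O\Big(\ell\langle1\rangle+\frac{\ell^2L}{\gamma^2m}\Big).
\]
\end{lemma}

\begin{proof}
Let $\alpha_i=2^{-i}$, and let $\bar U_i$ be the average of the thread's queries in phase $i$. Put $q_0=\gamma$ and $q_i=q_{i-1}+\alpha_i\bar U_i$, so that $q_J=Q+\gamma$. Let $\cW_1=\SPi$. Let $\cW_{i+1}$ be the set of policy parts of $\cV_{t'}$, where $t'$ is the last tick of phase $i$. We may assume that these sets are nonempty. The queries of phase $i$ have their policy parts in $\cW_i$. For $i\le J+1$, define
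\[
F_i(P)=\langle\ln(1+\alpha_iP/q_{i-1})\rangle,\qquad G_i=\sup_{P\in\cW_i}F_i(P)/\alpha_i .
\]
Let $\kappa=1/(9\ell)$ and $\Delta=2L/(\kappa\gamma^2m)$. In phase $i$ we have $|\hat F-F_i|\le\kappa F_i+\alpha_i\Delta$ and $\xi\le\alpha_i\Delta$.

Take $P\in\cW_{i+1}$ and one of the thread's queries $U$ in phase $i$, and let $P'=\frac23U+\frac13P$. The sets $\cV_t$ decrease, so (OP) gives $\hat F(P')\le\hat F(U)+\xi$. Therefore
\[
F_i(P')\le\frac{(1+\kappa)F_i(U)+3\alpha_i\Delta}{1-\kappa}\le(1+3\kappa)F_i(U)+4\alpha_i\Delta .
\]
Since $\alpha_iU+\alpha_{i+1}P=\frac32\alpha_iP'$, and $\ln(1+\frac32y)\le\frac32\ln(1+y)$ for $y\ge0$,
\begin{align*}
\Big\langle\ln\Big(1+\frac{\alpha_{i+1}P}{q_{i-1}+\alpha_iU}\Big)\Big\rangle
&=\Big\langle\ln\Big(1+\frac{3\alpha_iP'}{2q_{i-1}}\Big)\Big\rangle-F_i(U)\\
&\le\tfrac32F_i(P')-F_i(U)\ \le\ \alpha_{i+1}\big((1+9\kappa)G_i+12\Delta\big).
\end{align*}
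The left side is convex in $U$, and it equals $F_{i+1}(P)$ at $U=\bar U_i$. Averaging over the queries gives $G_{i+1}\le(1+1/\ell)G_i+12\Delta$. As $G_1\le2\ell\langle1\rangle$ and $J<\ell$, we get $G_{J+1}=O(\ell\langle1\rangle+\ell\Delta)$.

Finally, $\alpha_{J+1}P/q_J\le1/2$, and $\ln(1+y)\ge y/2$ on $[0,1/2]$. So $\langle P/q_J\rangle\le2G_{J+1}$ for all $P\in\cW_{J+1}$, and this set contains the policy parts of $\cV_t$.
\end{proof}

Say that thread $m$ \emph{protects} coordinate $j$ of a query if two conditions hold. The query is made during a completed cycle of thread $m$ other than the first, and it does not neglect $j$ in that thread's Step~4. The query may come from any thread. Thread $n$ has a single cycle and protects nothing.

\begin{lemma}\label{lem:protect}
If thread $m$ protects coordinate $j$ of $(U,z)$, then $e_j(U,z)=O(\ell^2s_jL/(\gamma m))$. For each $j$ and $m$, there are at most $2\ell^2m$ queries whose coordinate $j$ is not protected by thread $m$.
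\end{lemma}

\begin{proof}
For the first claim, let $w,Q,p$ belong to the previous cycle of thread $m$, which ended at tick $t$. By \eqref{eq:s},
\[
\langle1\rangle\le\frac nm\sum_j\theta_j\frac{\sigma_j}{s_j}\le\frac L{\gamma^2m}.
\]
The query lies in $\cV_t$, and $p\ge(Q+\gamma)/2$. Lemma~\ref{lem:cover} and \eqref{eq:batch} therefore give $\hat Y_w(U)=O(\ell^2L/(\gamma^2m))$. Since $\hat Y_j(U)\le2s_j\hat Y_w(U)$, the claim follows from \eqref{eq:deficit}.

The second claim is trivial for $m=n$, so let $m<n$. Every outcome $o$ satisfies
\[
\sum_j\theta_j\frac{(o_j-w(o))^+}{s_j}\le\frac mn\,w(o).
\]
Indeed, the left side is zero if $w(o)=1$. Otherwise it is at most $\sum_j\theta_jo_j/s_j$, which equals the right side. Summing over the batch with the nonnegative coefficients $U(a|x)/(m\,p(a|x)^2)$ gives
\[
\sum_j\theta_j\frac{(\hat Y_j(U)-\hat Y_w(U))^+}{s_j}\le\frac mn\,\hat Y_w(U).
\]
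If $U$ neglects $j$, then the $j$th fraction is strictly larger than $\hat Y_w(U)$, because $s_j\ge1$. Hence the coordinates neglected by any one query have total $\theta$-weight at most $m/n$.

Let $\omega^c$ be the thread's weights during cycle $c$, and let $g^c$ be the vector computed at the end of that cycle. A cycle contains at most $\ell m$ queries. So $g^c_j\le1$ and $\omega^c\le2\omega^{c-1}$. For $c\ge2$, the previous paragraph gives
\[
\sum_j\omega_j^cg_j^c\le2\sum_j\omega^{c-1}_jg_j^c\le\frac{2m}n\|\omega^{c-1}\|_1\le\frac{2m}n\|\omega^c\|_1 .
\]
There are at most $n/m$ cycles, so the total weight never exceeds $D\exp(2)<8D$. Since $1+g\ge2^g$ on $[0,1]$, it follows that $\sum_cg_j^c\le\ell$ for every $j$. Thus at most $\ell^2m$ queries are counted as neglecting $j$. The first cycle and a possible unfinished cycle contain at most $2\ell m\le\ell^2m$ further queries.
\end{proof}

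\subsection{Main Proof}

Fix $j$, and group the queries by the largest thread $m$ that protects their coordinate $j$. Thread $2m$ protects no member of group $m$, so the group has at most $4\ell^2m$ members. The queries that no thread protects number at most $2\ell^2/\gamma$, and every deficit is at most $1$. By Lemma~\ref{lem:protect} and \eqref{eq:s},
\begin{equation}\label{eq:total}
\sum_{\text{queries}}e_j(U,z)^+\le\frac{2\ell^2}\gamma+\sum_m4\ell^2m\cdot O\Big(\frac{\ell^2s_jL}{\gamma m}\Big)=O\Big(\ell^5\Big(\frac L\gamma+\gamma n\sigma_j\Big)\Big).
\end{equation}

There are at most $(1+\ell J)K\gamma n\le\ell^2K\gamma n\le n$ probes, and at most $\ell n$ rounds in batches. So $\tau\le2\ell n$.

\emph{Part (a).} A probe has expected consumption $\sigma_j/K$ of resource $j$, and its rewards are nonnegative. Now consider a batch with rule $p$. With sums taken over the $(1-\gamma)m$ queries that form it,
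\begin{align*}
m\mu_j(p)&\le m\beta+\textstyle\sum e_j(U,z)^++m\gamma\sigma_j&&\text{for a resource,}\\
m\mu_j(p)+\textstyle\sum e_j(U,z)^+&\ge(1-K\gamma)\textstyle\sum z_j&&\text{for a reward.}
\end{align*}
The vector $(1-K\gamma)\sum z$ lies in $S[(1-2K\gamma)m]$. Each query belongs to at most one batch. Summing over the batches and probes, and using \eqref{eq:total}, proves (a) when $C$ is large enough.

\emph{Part (b).} Thread $n$ plays a batch of $n$ rounds, so $\tau\ge n$. Also, $nQ$ is the sum of $(1-\gamma)n$ queries, so both bounds follow from \eqref{eq:total}.

\emph{Part (c).} A good candidate lies in every $\cV_t$, so (OP) never fails. Now apply Lemma~\ref{lem:cover} to thread $n$, for which $w\equiv1$ and $\langle1\rangle=K$. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

The construction combines the hidden context--action pair of \citet{BLS} with the perturbed arms of \citet{BKS}.

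\paragraph{The instances.}
Set
\[
G=\Big\lfloor\frac T{\max\{B,2W\}}\Big\rfloor,\quad n=\frac TG,\quad r=\frac Wn,\quad v=\frac Bn,\quad m=\min\Big\{\Big\lfloor\frac{\ln N}{\ln KT}\Big\rfloor,\lfloor n\rfloor\Big\},
\]
and $\epsilon=\min\{1,\frac1{33}\sqrt{m(K-1)T/(WB)}\}$. Then $r\le1/2$, $v\le1$ and $\max\{2r,v\}>1/2$.

Contexts are uniform over $m$ blocks of $G$ contexts each. A block contains $h=G(K-1)$ \emph{pairs}, each consisting of a context and an action other than no-op. For large $C_0$ we have $h\ge46$ and $\epsilon\ge8/B$. A policy selects one pair in each block, plays those pairs, and plays no-op elsewhere. With the no-op policy added, there are $h^m+1\le(KT)^m\le N$ policies.

In each block one pair is \emph{special}, chosen independently and uniformly at random. The outcomes are as follows.
\begin{itemize}
\item If $v\le1/4$, every pair has reward exactly $r$. Consumption is Bernoulli, with mean $v$ for special pairs and $(1+\epsilon)v$ for the others.
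\item If $v>1/4$, every pair consumes exactly $v$. The reward is Bernoulli, with mean $r$ for special pairs and $r/(1+\epsilon)$ for the others.
\end{itemize}
Recall that $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. So in both cases the divergence of an ordinary outcome from a special one is at most $8rv\epsilon^2$.

The ratio of mean reward to mean consumption is $r/v=W/B$ for special pairs, and is smaller by a factor $1+\epsilon$ for the others. The policy that selects all special pairs consumes $B$ and earns $W$ in expectation. Hence $\OPT=W$.

Let $s$ be the expected number of special plays by the algorithm, averaged over the instances. The algorithm consumes at most $B+1$. Its expected reward is therefore at most
\begin{equation}\label{eq:lbreward}
rs+\frac rv\cdot\frac{B+1-vs}{1+\epsilon}=W\,\frac{1+1/B+\epsilon s/n}{1+\epsilon}.
\end{equation}

\paragraph{Bounding the special plays.}
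Let $M=\lceil16n/m\rceil\le17n/m$. Call the first $M$ plays of pairs in a block \emph{early}. The expected total number of plays of pairs is at most $(B+1)/v\le2n$. So the expected number of blocks that reach $M$ plays is at most $m/8$. After a block does so, its special context arrives at most $T/(mG)=n/m$ more times in expectation. Plays that are not early thus contribute at most $n/8$ to $s$.

Now fix a block, and fix the special pairs of all other blocks. Consider the history stopped at the block's $M$th play. Let $\mathbb P_z$ be its law when pair $z$ is special, and $\mathbb P_0$ its law when the block has no special pair. Let $N_z$ count the early plays of $z$.

Under either law, $\Ex N_z=\frac nm\Ex\varphi_z$ for a function $\varphi_z\in[0,1]$ of the stopped history. Namely, $T\varphi_z$ is the sum, over the rounds up to stopping, of the probability that the algorithm would choose the action of $z$ if shown the context of $z$. By Pinsker's inequality and the chain rule,
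\[
\Ex_zN_z\le\Ex_0N_z+\frac nm\sqrt{4rv\epsilon^2\,\Ex_0N_z}.
\]
Average over $z$, using $\sum_zN_z\le M$ and Jensen's inequality, and then sum over the blocks. Early plays contribute to $s$ at most
\[
n\Big(\frac{17}h+\sqrt{\frac{68\,\epsilon^2WB}{m(K-1)T}}\Big)\le n\Big(\frac38+\frac14\Big).
\]

Hence $s\le3n/4$. By \eqref{eq:lbreward}, the average regret is at least $W(\epsilon/4-1/B)/2\ge W\epsilon/16$. If $m=\lfloor n\rfloor$, then $m\ge W$ and so $\epsilon\ge1/33$. Otherwise $m\ge\ln N/(2\ln KT)$. Either case gives the theorem. \qed

\subsection{Algorithms that only mix policies}

Call an algorithm \emph{proper} if, before seeing each context, it commits either to a policy of $\Pi$ or to a uniformly random action. The commitment may be randomized. The algorithms of \citet{BLS} and \citet{ADL} are proper. The following example adapts one that \citet{Marinov} gives for small losses.

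\begin{proposition}\label{prop:proper}
Let $B$ be a positive integer with $B+1\le\sqrt T/4$. Every proper algorithm has expected regret at least $T/2$ on some CBwK instance with $K=3$, $d=1$, $|\Pi|\le\sqrt T+1$ and $\OPT=T$.
\end{proposition}

\begin{proof}
Take $M=4(B+1)$ equally likely contexts, and two actions $a,b$ besides no-op, both with reward $1$. Action $a$ is free. Action $b$ consumes one unit, except at a uniformly random context $i^*$, where it is free. Besides the no-op policy, $\Pi$ contains for each context $i$ the policy that plays $b$ at $i$ and $a$ elsewhere. Then $\OPT=T$.

Couple the run with a reference run in which $b$ is never free. The reference run plays $b$ at most $B+1$ times, so the two runs differ with probability at most $(B+1)/M=1/4$. Every round not committed to the no-op policy plays $b$ with probability at least $1/M$. Hence the reference run earns at most $M(B+1)\le T/4$ in expectation. The actual expected reward is then at most $T/2$.
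\end{proof}

\end{document}
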